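# The First-Order Cost–Backlog Tradeoff of Two-Timescale Service Chaining on Nondegenerate Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service-chaining platform processes and routes traffic in every slot, but replaces its virtual network functions (VNFs) only every $T$ slots. This paper studies the least average backlog at which the cost is within $\epsilon$ of optimal, for quadratic pricing and bounded i.i.d. arrivals and prices. Under a Slater condition and a nondegeneracy condition on the static optimum, this backlog is $\kappa(T\sqrt\epsilon)/\sqrt\epsilon+o(T+\epsilon^{-1/2})$ as $\epsilon\to0$, uniformly in $T$. The function $\kappa$ is the value of an infinite-dimensional linear program. A policy that does not know the statistics attains this backlog, although it is centralized and computationally impractical. For a single machine with one-function services, ample capacity and rationally independent arrival rates, $\kappa$ is found in closed form. Without either condition, a local rule converts any per-slot policy to placement interval $T$ at unchanged cost and $O(T)$ extra backlog.

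## I. Introduction

In network function virtualization, a service visits a prescribed sequence of VNFs hosted on virtual machines (VMs). Queues build up for two reasons. Holding work lets the platform smooth its rates and wait for low prices. Work also waits for its VNF, since a VM cannot change software in every slot.

Chen *et al.* [1] formulated this problem and proved a cost–backlog tradeoff $[\epsilon,1/\epsilon]$ for per-slot placement. For placement every $T$ slots, they bounded the additional cost by a term quadratic in $T$. Using the learn-and-adapt method of [2], they also stated the tradeoff $[\epsilon,\log^2(\epsilon)/\sqrt\epsilon]$. The tradeoff $[\epsilon,1/\epsilon]$ was obtained in [3] under reconfiguration delays and costs. These results are upper bounds, and they do not determine how the two sources of backlog interact.

In this paper, we determine the optimal backlog in the model of [1] to first order, jointly in $\epsilon$ and $T$. Besides the Slater condition of [1], we assume that some optimal static flow saturates no resource and uses every queue lying on a cheapest route. The answer changes at $T\asymp\epsilon^{-1/2}$. Well below this scale, slow placement does not affect even the leading constant. Well above it, the backlog is $(\theta+o(1))T$, where $\theta$ solves a deterministic scheduling problem. We identify the whole transition and attain it without prior statistics. The attaining policy is centralized, and its purpose is to establish the limit.

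A second contribution is a decentralized rule that removes the $T$-dependent cost loss of [1] altogether. We also solve a single-VM case explicitly, and show that the Slater condition alone permits platforms that need backlog $\Omega(1/\epsilon)$.

Related tradeoffs have been studied without a placement constraint. The square-root lower bound is due to Berry and Gallager [4]. Multi-queue policies reaching this order up to logarithms appear in [5], [6], and other regimes in [7]. For one queue with controlled arrivals, Kim and Randhawa [8] used diffusion control, and Qu and Varma [9] recently matched the square-root order up to a constant factor. Our analysis borrows the separation of fast fluid cycles from a slow diffusion used for polling systems [10], [11], and the occupation-measure approach to ergodic control and averaging [12], [13]. The difficulty here is that fixed-length frames make the fast dynamics nonconvex, and its cycles need not communicate with one another.

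Section II gives the model. Section III presents the main results, and Section IV gives explicit evaluations. Section V concludes. The longer proofs are in the Appendix.

## II. System Model

Consider VMs joined by directed links. For each service type and stage, a VM keeps an input queue of services awaiting that stage, and an output queue of services that completed the preceding stage there. A processor moves work from an input queue to the next output queue, or to the exit. A link moves work from either kind of queue to the matching input queue of a neighbor.

We call processors and links *resources*, and each such movement an *activity*. Resource $r$ has activities $\mathcal J_r$ and capacity $c_r>0$. Column $a_j$ of the matrix $A$ is $+1$ at the tail of activity $j$ and $-1$ at its head; the exit has no coordinate. A *flow* is a vector $x\ge0$ whose *loads* $x_{[r]}:=\sum_{j\in\mathcal J_r}x_j$ are at most $c_r$. A *placement* installs one VNF per VM. A flow is *compatible* with it if processors run only installed VNFs.

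The states $s^t=(R^t,\alpha^t)$ are i.i.d. The arrivals $R^t\ge0$ are bounded, with mean $\bar R\ne0$. The prices satisfy $0<\alpha_{\min}\le\alpha^t_r\le\alpha_{\max}$. Queues start empty, and under flows $x(t)$ the dynamics and cost are

$$Q_i(t+1)=[Q_i(t)-\mathrm{out}_i(t)]^++\mathrm{in}_i(t)+R_i^t,\qquad \Phi^t=\sum_r\alpha_r^t\,x_{[r]}(t)^2. \tag{1}$$

By induction, $Q\le\tilde Q$ for any sequence $\tilde Q$ with

$$\tilde Q(0)\ge Q(0),\quad \tilde Q(t)\ge\mathrm{out}(t),\quad \tilde Q(t+1)\ge\tilde Q(t)+R^t-Ax(t). \tag{2}$$

A *$T$-policy* is causal and may be randomized. It chooses a placement for each *frame* of $T$ slots before seeing that frame's states. (The placement rule of [1] depends only on backlogs.) After seeing $s^t$, it chooses a compatible flow with at most one positive rate per resource. Let $\bar\Phi$ and $\bar Q$ be the upper limits of the time averages of $\mathbb E\Phi^t$ and $\mathbb E\|Q(t)\|_1$. We study

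$$B_T(\epsilon):=\inf\{\bar Q:\ T\text{-policies with }\bar\Phi\le\Phi^*+\epsilon\}. \tag{3}$$

Here $\Phi^*$ is the value of the static program

$$\min\Big\{\sum_r\Gamma_r(z_{[r]}):\ z\text{ a flow},\ Az\ge\bar R\Big\}, \tag{4}$$

where $\Gamma_r(y):=\min\{\mathbb E\alpha_rx^2:0\le x\le c_r,\ \mathbb Ex=y\}$. We adopt the Slater condition of [1], under which $\Phi^*$ is the infimum cost of stable policies [14].

**(A1)** Some flow satisfies $Az\ge\bar R+\zeta\mathbf 1$ with $\zeta>0$.

Pointwise minimization of $\alpha_rx^2-wx$ shows that $\Gamma_r'$ is the inverse of the concave function $w\mapsto\mathbb E\min\{w/(2\alpha_r),c_r\}$. Thus $\Gamma_r'$ is convex and vanishes at $0$. Its one-sided slopes are at least $2/\mathbb E[1/\alpha_r]$ and are finite below $c_r$. In particular, the optimal loads $y_r$ in (4) are unique. Optimal flows are acyclic and satisfy $Az=\bar R$, since otherwise some rates could be lowered.

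Put $w_r=\Gamma_r'(y_r)$ and $x_r^*=\min\{w_r/(2\alpha_r),c_r\}$. Call $r$ *busy* if $y_r>0$, and *idle* otherwise. Give each $j\in\mathcal J_r$ length $w_r$, and let $\lambda_i$ be the distance from queue $i$ to the exit. Then $\gamma_j:=w_r-\lambda\cdot a_j\ge0$, and we call $j$ *tight* if $\gamma_j=0$. A *source* is a queue with $\bar R_i>0$. Let $\mathcal I_0$ be the set of $m$ queues reachable from sources by tight activities, and $\mathcal J_0$ the tight activities with tails in $\mathcal I_0$. The nondegeneracy condition is:

**(A2)** We have $y_r<c_r$ for all $r$, and some optimal flow $z^*$ gives every queue of $\mathcal I_0$ a positive outflow.

By symmetry, (A2) holds on a complete platform of identical VMs and identical links with ample capacities, if each type arrives at the same positive rate at all VMs. The optimal flow need not be unique.

Under (A2), optimal flows minimize $\sum_rw_rz_{[r]}$ without capacity constraints, so they are sums of tight source-to-exit paths. Hence $\lambda>0$ on $\mathcal I_0$, and $\sum_rw_ry_r=\lambda\cdot\bar R$. With $D_r(b):=\Gamma_r(y_r+b)-\Gamma_r(y_r)-w_rb$, every flow satisfies

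$$\sum_r\Gamma_r(z_{[r]})=\Phi^*+\sum_rD_r(z_{[r]}-y_r)+\gamma\cdot z+\lambda\cdot(Az-\bar R). \tag{5}$$

We call $\sum_rD_r(z_{[r]}-y_r)$ the *excess* of $z$. Its second-order part is $\phi(v):=\lim_{\delta\downarrow0}\delta^{-2}\sum_rD_r(\delta v_{[r]})$, and $\phi(v)\ge\sum_rv_{[r]}^2/\mathbb E[1/\alpha_r]$.

## III. Optimal Placement and Operation at Two Timescales

### A. Slow placement without optimality loss

The following rule uses deficit counters in the manner of the chairman assignment problem [15].

**Algorithm 1 (Shadow placement).**

1. Run a given policy on simulated queues $Q$, obtaining flows $x(t)$.
2. At the start of each frame, each resource selects an activity with the largest deficit $d_j(t)=\sum_{t'<t}(x_j(t')-\hat x_j(t'))$, where $\hat x$ is the real flow. Each VM installs the VNF that its processor selected.
3. Throughout the frame, resource $r$ runs its selected activity at rate $x_{[r]}(t)$.

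**Theorem 1.** *For arbitrary states and flows $x(t)$, Algorithm 1 has the simulated cost in every slot. Its queues satisfy $\|\hat Q(t)\|_1\le\|Q(t)\|_1+\nu T$, where $\nu=6\sum_r|\mathcal J_r|^2c_r$. In particular, $B_1\le B_T\le B_1+\nu T$.*

*Proof.* The loads agree, so the costs agree and the deficits of each resource sum to zero. Only the selected deficit can decrease, and it starts the frame nonnegative. Thus $-Tc_r\le d_j\le|\mathcal J_r|Tc_r$. Let $b_i$ be the sum of $|\mathcal J_r|Tc_r$ over activities incident to queue $i$. Then $Q+Ad+2b$ satisfies (2) for $\hat x$, so $\hat Q\le Q+3b$. ∎

Under (A1), the per-slot algorithm of [1] has cost gap $O(\epsilon)$ and backlog $O(1/\epsilon)$ [1, Theorem 1]. Theorem 1 turns this into $[\epsilon,\,1/\epsilon+T]$, still with one-hop information and no statistics.

**Remark 1.** Apply the rule with period one, separately to each link and to each VNF of each processor. It then converts compatible flows to flows with one activity per resource. The placements and cost are unchanged, and the backlog grows by at most $\nu$. Our constructions may therefore use any compatible flows.

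### B. Fluid orbits and the exact tradeoff

Assume (A1) and (A2), and fix $\tau>0$. We measure time in frames and restrict queue vectors to $\mathcal I_0$. An *orbit* consists of a placement for each interval $[n,n+1)$, $n\in\mathbb Z$, a measurable compatible flow $z(u)$ on $\mathcal J_0$, and an absolutely continuous path $q:\mathbb R\to\mathbb R^m_+$, such that

$$z_{[r]}(u)=y_r\ \ \forall r,\qquad \dot q(u)=\tau(\bar R-Az(u)). \tag{6}$$

The *level* $\lambda\cdot q$ is constant along an orbit. Orbits of bounded level form a compact set under local convergence of the placements, $q$ and $\int z$. A random orbit is *stationary* if its law is invariant under the unit time shift. A function $F\in C_c^\infty(\mathbb R^m)$ is *monotone* if $F(q(1))\ge F(q(0))$ on every orbit.

Write $\bar z=\int_0^1z(u)du$. A *correction* is a vector $V\in\mathbb R^{\mathcal J_0}$ that is a scalar multiple of $\bar z$ on each busy resource. On idle resources it is nonnegative and compatible with the placement on $[0,1)$. Define

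$$\Sigma(z):=\mathrm{Cov}\Big(R-\sum_{r\text{ busy}}\frac{x_r^*}{y_r}\sum_{j\in\mathcal J_r}z_ja_j\Big),$$

$$\mathcal LF:=\frac12\int_0^1\mathrm{tr}\big(\Sigma(z(u))\nabla^2F(q(1))\big)du-\nabla F(q(1))\cdot AV.$$

A *profile* is a stationary orbit together with a random correction such that

$$\mathbb E\phi(V)\le1,\qquad \mathbb E\,\mathcal LF\le0\quad\text{for all monotone }F. \tag{7}$$

Finally, set

$$\kappa(\tau):=\inf_{\text{profiles}}\mathbb E\int_0^1\|q(u)\|_1du. \tag{8}$$

The objective and constraints are linear in the joint law of the orbit and $V$. Let $\theta$ be the infimum of the same objective over all stationary orbits with $\tau=1$, without (7).

**Theorem 2.** *Under (A1) and (A2), as $\epsilon\to0$, uniformly in $T\ge1$,*

$$B_T(\epsilon)=\frac{\kappa(T\sqrt\epsilon)}{\sqrt\epsilon}+o\Big(T+\frac1{\sqrt\epsilon}\Big). \tag{9}$$

*For all small $\epsilon$, Algorithm 2 below has $\bar\Phi\le\Phi^*+\epsilon$, and its backlog also satisfies (9). The function $\kappa$ is finite and continuous, has a limit $\kappa(0)$ at zero, and obeys*

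$$\max\{\kappa(0),\theta\tau\}\le\kappa(\tau)\le\kappa(0)+\nu\tau,\qquad \lim_{\tau\to\infty}\kappa(\tau)/\tau=\theta. \tag{10}$$

*Moreover, $\theta=0$ if and only if some optimal flow is compatible with a single placement.*

*Proof.* See Appendices A–C. ∎

For $T=o(\epsilon^{-1/2})$, Theorem 2 replaces the backlog $O(\log^2(\epsilon)/\sqrt\epsilon)$ of [1] by the optimal $(\kappa(0)+o(1))/\sqrt\epsilon$. For longer frames, it gives the first-order price of slow placement.

### C. Attaining the tradeoff without statistics

Let $L=T+\epsilon^{-1/2}$ and $H=T\lceil L^9/T\rceil$. A *program* is a deterministic $H$-slot $T$-policy that sees the states rounded to a grid of mesh $L^{-30}$ and uses rates on that grid. There are finitely many programs.

**Algorithm 2 (Learning in cycles).** In cycle $n=0,1,\dots$:

1. Form the empirical law of the first $n$ rounded states, and its static value $\hat\Phi^*$.
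2. Under this law and from the current backlog, find the mixture of programs with the least mean backlog, subject to mean cost at most $\hat\Phi^*+\epsilon-L^{-3}$ and $\mathbb E\|Q(H)\|_1^2\le L^4$. Run it. If the problem is undefined or infeasible, idle for $H$ slots.
3. While $\|Q\|_1>L^2$, run max-weight frames. In each, every resource selects the activity with the largest $Q\cdot a_j$ at the frame start, and runs it at full rate if this weight is positive.

## IV. Explicit Evaluations

Let $-a_*=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$, and put $c_A=(4a_*^3/27)^{1/2}\approx1.376$. This constant comes from the classical ground state of a linear potential on a half-line.

**Theorem 3.**

*(a) Under (A1) and (A2), let $\sigma^2=\mathrm{Var}(\lambda\cdot R-\sum_rw_rx_r^*)$ and $S=\sum_rw_r^2\,\mathbb E[1/\alpha_r]$. Then $\kappa(0)\ge c_A\sigma^2/(\|\lambda\|_\infty\sqrt S)$.*

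*(b) Let one VM serve $K$ one-function types with distinct VNFs. Suppose its capacity exceeds $y/(\alpha_{\min}\mathbb E[1/\alpha])$, where $y=\sum_k\bar R_k$. If $\bar R_1,\dots,\bar R_K$ are linearly independent over $\mathbb Q$, then*

$$B_T(\epsilon)=\frac{c_A\,\mathrm{Var}(\sum_kR_k-x^*)}{\sqrt{\epsilon\,\mathbb E[1/\alpha]}}+(K-1)\,y\,T+o(T+\epsilon^{-1/2}). \tag{11}$$

*If the rates are instead equal, then $\theta\le(K-1)y/2$.*

*(c) Some two-VM platform satisfies (A1) and has $B_T(\epsilon)\ge1/(8\epsilon)-1/2$ for all $T$.*

*Proof.* See Appendix D. ∎

By (a) and (10), the error in (9) is negligible relative to the main term whenever $\sigma>0$ and $\theta>0$. Part (b) shows that $\theta$ can be discontinuous in the arrival rates. Part (c) shows that (A2) cannot simply be dropped, and that the bound in [1, Theorem 3] also needs a hypothesis beyond (A1).

## V. Conclusions

On platforms satisfying (A1) and (A2), the optimal backlog is determined to first order by one function of $T\sqrt\epsilon$, and it can be attained without statistics. On every platform, slow placement can be implemented locally with no additional cost. Whether an efficient one-hop policy can attain (9) remains open.

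## Appendix

Appendices A and B consider sequences with $\epsilon\to0$ and $T\sqrt\epsilon\to\tau\in(0,\infty]$. If $\tau<\infty$, put $\delta=\tau/T$, so that $\delta^2\sim\epsilon$. If $\tau=\infty$, put $\delta=1/T$ and use orbits with parameter $1$. In both cases $1/\delta\asymp L\asymp T$. Write $h=T\delta^2\asymp\delta$.

### A. Proof of the lower bound in Theorem 2

**Lemma 1.** *If $\tau<\infty$, then $\liminf\sqrt\epsilon B_T(\epsilon)\ge\kappa(\tau)$. If $\tau=\infty$, then $\liminf B_T(\epsilon)/T\ge\theta$.*

*Proof.* Take policies with $\bar\Phi\le\Phi^*+\epsilon$ and $\delta\bar Q\le b$. Scale down the outgoing rates of a queue whenever they exceed its content. By induction this increases neither cost nor backlog, and now $Q(t+1)=Q(t)+R^t-Ax(t)$.

Draw a frame $n$ uniformly from the first $n_0\ge\delta^{-2}$ frames, and a slot $t$ uniformly within it. Since $\liminf_t\mathbb E\|Q(t)\|_1<\infty$, we can choose $n_0$ so that

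$$\mathbb E\Phi^t\le\Phi^*+(1+o(1))\epsilon,\quad \delta\,\mathbb E\|Q(t)\|_1\le b+o(1),\quad 0\le\bar R-A\,\mathbb Ex(t)=o(\epsilon).$$

*Step 1: consequences of low cost.* Let $z=z(t)$ be the conditional mean of $x(t)$ given the past and the placement. Put

$$e_r=(\alpha_rx_{[r]}^2-w_rx_{[r]})-(\alpha_rx_r^{*2}-w_rx_r^*).$$

Then $e_r\ge\alpha_{\min}(x_{[r]}-x^*_r)^2$, and the conditional mean of $e_r$ is at least $D_r(z_{[r]}-y_r)$. The computation behind (5) gives

$$\sum_r\mathbb Ee_r+\gamma\cdot\mathbb Ex\le(1+o(1))\epsilon. \tag{12}$$

Call $j\notin\mathcal J_0$ *stray* if it touches $\mathcal I_0$ or uses a busy resource. Decompose $\mathbb Ex$ into cycles and paths starting at sources. By (12), those containing a non-tight activity have total weight $O(\epsilon)$. Tight paths lie in $\mathcal J_0$. Tight cycles have length zero, so they use only idle resources, and they either lie in $\mathcal J_0$ or avoid $\mathcal I_0$. Hence stray rates have mean $O(\epsilon)$.

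*Step 2: the limiting orbit.* Let $x^0,z^0$ be the restrictions of $x,z$ to $\mathcal J_0$. On each busy resource, rescale $z^0$ to have load $y_r$, and call the result $\hat z$. If $z^0_{[r]}=0$, put that load on an activity of $\mathcal J_0$ fixed for the frame, compatible if possible. If no such activity is compatible, then $z^0_{[r]}=0$ throughout the frame, and we alter the recorded placement. On idle resources set $\hat z=0$.

Put $V=(z^0-\hat z)/\delta$ and $\xi=R^t-\bar R-A(x^0-z^0)$. Step 1 gives $\mathbb E|\delta V|^2=O(\epsilon)$, and on $\mathcal I_0$,

$$Q(t+1)-Q(t)=(\bar R-A\hat z)-\delta AV+\xi+(\text{stray terms}). \tag{13}$$

Let $X(u)=\delta Q((n+u)T)$, interpolated linearly. Let $\hat q$ solve the differential equation in (6) with control $\hat z$ and $\hat q(0)=X(0)$. Apply the inequalities of Chebyshev, Azuma and Markov, respectively, to the last three terms of (13). For fixed $M$, this gives

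$$\mathbb P\Big(\sup_{|u|\le M}\|X(u)-\hat q(u)\|_\infty>1/M\Big)=O(\epsilon+\delta^2). \tag{14}$$

The bound includes the event that the window leaves the first $n_0$ frames. Along a subsequence, $\hat q$ and its controls therefore converge in law to a stationary orbit with $\mathbb E\int_0^1\|q\|_1\le b$. This proves the case $\tau=\infty$.

*Step 3: the second-order inequality.* Let $\tau<\infty$. Fix a monotone $F$ and $\eta>0$, and put $F_\eta=F(\cdot+\eta\mathbf 1)$. Fix a level bound well above the support of $F$. By compactness, there is $M\ge2/\eta$ with the following property. Every solution of (6) on $[-M,M]$ with entries at least $-1/M$ and level below the bound is within $\eta/2$ of some orbit on $[0,1]$.

Put $\Delta=X(1)-\hat q(1)$, and work outside the event in (14). If $\hat q$ obeys the level bound, then $\hat q+\Delta+\eta\mathbf 1$ dominates an orbit on $[0,1]$. Using that orbit's controls outside $[0,1]$ extends it to an orbit. Thus

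$$F_\eta(X(1))\ge F_\eta(X(0)+\Delta).$$

If $\hat q$ exceeds the level bound, both sides vanish. Telescoping gives $\mathbb E[F_\eta(X(1))-F_\eta(X(0))]=O(1/n_0)$. Therefore

$$\mathbb E[F_\eta(X(0)+\Delta)-F_\eta(X(0))]\le O(\delta^2)=o(h).$$

In $\Delta$, the stray part has first moment $O(\delta^2)$, the drift part has second moment $O(h^2)$, and the martingale part has third moment $O(h^{3/2})$. Taylor expansion and orthogonality of martingale differences yield

$$\mathbb E\big[\tfrac12\xi^{\top}\nabla^2F_\eta(X(0))\xi-\nabla F_\eta(X(0))\cdot AV\big]\le o(1). \tag{15}$$

Pass to a joint limit of the orbit and the slot variables $(V,x^0,\hat z,s^t)$. Since $V$ is bounded in $L^2$, (15) passes to the limit. Then let $\eta\to0$. Also $\mathbb E\phi(V)\le1$ by (12) and Fatou's lemma, because stray rates are $o(\delta)$ in mean and $D_r$ increases on idle resources.

*Step 4: identification with (7).* For $o\ge0$, the path $q+o$ is a stationary orbit. Monotonicity and continuity force $F(q(0)+o)=F(q(1)+o)$ for all $o\ge0$, almost surely. So the derivatives of $F$ at $q(0)$ and $q(1)$ agree.

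Suppose $j,j'$ share a resource and $\bar z_j,\bar z_{j'}>0$. For $o>0$, moving a small fraction of the rate of either activity to the other during $[0,1)$ turns $q+o$ into another orbit. Hence $(a_j-a_{j'})\cdot\nabla F(q(1)+o)=0$ for all $o>0$. Consequently, $\nabla F(q(1))$ and $\nabla^2F(q(1))$ annihilate $Ad$ whenever $d$ has zero loads and is supported where $\bar z>0$.

The slot is uniform in a long frame. By the law of large numbers for martingale differences, the limit of $s^t$ is independent of the orbit, and $x^0$ and $\hat z$ have conditional mean $\bar z$ given the orbit. They are thus supported where $\bar z>0$, and their loads are $x_r^*$ and $y_r$. On busy resources $V_j=V_{[r]}\hat z_j/y_r$.

The annihilation property now lets us replace $V_j$ by $V_{[r]}\bar z_j/y_r$ on busy resources, and $\xi\xi^\top$ by $\int_0^1\Sigma(z(u))du$, in the limit of (15). This leaves $\phi(V)$ unchanged and gives (7). Hence $\kappa(\tau)\le b$. ∎

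### B. A matching finite-horizon policy

**Lemma 2.** *Let $H=\Theta(L^9)$. For small $\epsilon$, from any backlog with $\|Q(0)\|_1\le L^2$, some $H$-slot $T$-policy has mean cost at most $\Phi^*+\epsilon-L^{-5/2}$ and $\mathbb E\|Q(H)\|_1^2\le L^3$. Uniformly in $Q(0)$, its mean backlog is $O(L)$, and is at most $(\kappa(\tau)+o(1))/\sqrt\epsilon$ if $\tau<\infty$ and $(\theta+o(1))T$ if $\tau=\infty$.*

We first prove two auxiliary lemmas. To *implement* a flow $z$ means to use the rates

$$x_j=\frac{z_j}{z_{[r]}}\min\Big\{\frac{\Gamma_r'(z_{[r]})}{2\alpha_r},c_r\Big\},\qquad j\in\mathcal J_r,$$

with $0/0=0$. These rates have mean $z$ and expected cost (5), and $x_j\le z_j\alpha_{\max}/\alpha_{\min}$. A *plan* is a deterministic sequence of frame placements and compatible flows $z(t)$ on $\mathcal J_0$. Its *path* has increments $\bar R-Az(t)$.

Every optimal flow is a sum of boundedly many paths. So there is $c>0$ such that each source and each busy resource lies on one of weight at least $2c$. Call a source-to-exit path *heavy* in a time window if all its activities have average rate at least $c$ there. By compactness:

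$(\ast)$ If the average flow $z$ of a window has loads close enough to $y$ and $Az$ close enough to $\bar R$, then every source starts a heavy path and every busy resource is used by one.

**Lemma 3 (Tracking).** *Let $W\to\infty$. Consider a plan of $O(W^9)$ slots whose path has diameter $O(W)$ and whose loads are within $\beta=o(1)$ of $y$. There is a policy with the same placements that fails with probability $O(W^{-40})$. Before failure, the sum of $R^t-Ax(t)$ stays within $CW$ of the planned displacement, and the expected excess per slot is at most $C(\beta^2+W^{-2})$. The constant $C$ depends only on the platform.*

*Proof.* Use windows of $\Theta(W)$ slots, long enough for $(\ast)$. For each activity and each source, keep a counter

$$d(t+1)=d(t)+W^{-2}p(t)\psi(d(t))+W^{-1}\xi(t),\qquad d(0)=0,$$

where $\psi(d)=-kd/(1-d^2)$. For source $i$, take $p=1$ and $\xi=R_i-\bar R_i$. For activity $j$, take $p=z_j(t)$ and $\xi=x_j-\tilde z_j$, where we implement

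$$\tilde z_j(t)=z_j(t)\big(1+W^{-1}\psi(d_j(t))+\beta_j\big).$$

The $\beta_j$ are constant over each window. They send, along a heavy path from each source $i$, the additional amount $-W^{-1}\sum\psi(d_i)$, summed over the previous window. They are zero in the first window and in an incomplete last window. Declare failure when some counter has $1-d^2<W^{-1/2}$. Until then all relative changes are $O(W^{-1/2})$, so $\tilde z$ is a flow.

Let $\Psi(d)=(1-d^2)^{-100}$. Since $|\xi|\le Cp$, Taylor's formula bounds the conditional drift of $\Psi$ by

$$W^{-2}p\,(1-d^2)^{-102}(C-200kd^2).$$

For a large constant $k$, this is at most $W^{-2}p\,(C'-\Psi)$. Because $p(t)$ is deterministic, $\mathbb E[\Psi(d(t));\text{no failure yet}]$ is bounded uniformly in $t$. This bounds the second moments of $\psi(d)$ and $W\beta_j$, and gives the claimed excess.

The stopped process has $\mathbb E\Psi=O(W^7)$, whereas failure requires $\Psi>W^{50}$. This gives the failure probability.

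Finally, the path corrections cancel the drift terms of the source counters, except those of the last two windows. The deviation from the plan is thus $W(d_{\rm sources}-Ad_{\rm activities})+O(\sqrt W)$. ∎

Apply the deficit rule to the constant flow $z^*$ on its support, and take a limit of time shifts. This gives an orbit $q^*$ for which $\int_0^u(z-z^*)$ is bounded. Averaging its shifts shows that stationary orbits exist.

**Lemma 4 (Steering).** *Fix a large $\Lambda$. Let $q^1,q^2$ be orbits, and let $X^1\ge q^1(0)$ and $X^2\ge q^2(0)$ have size $O(\Lambda)$. There is a plan of $O(\sqrt\Lambda/\delta^2)$ slots, in whole frames, with loads within $O(\delta\sqrt\Lambda)$ of $y$. Its path, scaled by $\delta$, goes from $X^1$ to $X^2$ inside $[-o(1),O(\Lambda)]^m$. The implied constants do not depend on $\Lambda$.*

*Proof.* Follow an orbit, averaging its flow over each slot, and use windows of $\Theta(\Lambda)$ frames so that $(\ast)$ holds. In a window, rescaling the rates along the part of a heavy path from queue $i$ to the exit changes only coordinate $i$ at the window's end. Over $\sqrt\Lambda/\delta^2$ slots, a fraction at least $2^{-m}$ of the windows share the same set $\mathcal U$ of queues on heavy paths. Relative changes of $O(\delta\sqrt\Lambda)$ therefore move the scaled offset from the orbit by any vector of size $O(\Lambda)$ supported on $\mathcal U$. The offset follows a straight line, up to $o(1)$.

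First follow $q^1$ and raise all queues of $\mathcal U$ to a large multiple of $\Lambda$.

Next, suppose a proper subset $\mathcal S\supseteq\mathcal U$ of $\mathcal I_0$ has all its queues at height at least $\ell$. By (A2), some activity $j$ used by $z^*$ leads from $\mathcal S$ to a queue outside $\mathcal S$. Run $j$ on its resource and an activity of a heavy path on every other busy resource, all at loads $y_r$. Only queues of $\mathcal S$ decrease. After a small multiple of $\ell$ frames, both $\mathcal S$ and the head of $j$ are at height at least a fixed fraction of $\ell$. After at most $m$ repetitions, we reach a point $X^3\ge\Lambda\mathbf 1$.

Do the same backward in time from $X^2$ along $q^2$, now choosing $j$ with tail outside $\mathcal S$ and head in $\mathcal S$ or at the exit. Backward in time, only sources and heads decrease, and these lie in $\mathcal S$. This gives a plan from some $X^4\ge\Lambda\mathbf 1$ to $X^2$.

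Finally, connect $X^3$ to $X^4$ along $q^*$. Both end offsets are nonnegative. By (A2), after decreasing $c$ if necessary, every window of $q^*$ has $\mathcal U=\mathcal I_0$. ∎

*Proof of Lemma 2.*

*Step 1: initialization.* Run the constant flow of (A1) through Algorithm 1 for $O(L^2)$ slots. By Hoeffding's inequality, the backlog falls to $O(L)$ except with exponentially small probability, which we count as failure. In $O(L)$ further slots, push the contents of queues outside $\mathcal I_0$ to the exit, one activity at a time. These queues then stay empty.

At a frame boundary, start a virtual backlog $\tilde Q\ge Q$ on $\mathcal I_0$ at a large multiple of $\mathbf 1/\delta$, and give it increments $R^t-Ax(t)$. We will keep $\delta\tilde Q$ bounded above and away from zero until failure, so (2) applies. After any failure we idle. The total failure probability will be $O(L^{-31})$, so its effect is negligible and $\mathbb E\|Q(H)\|_1^2=O(L^2)$. By (5) and optional stopping, the total expected cost is at most $H\Phi^*+O(L^2)$ plus the total expected excess.

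*Step 2: tracking one orbit.* Given an orbit $q$ and $\eta>0$, steer to $q(0)+\eta\mathbf 1$ and then follow $q+\eta\mathbf 1$. Use Lemma 4 shifted up by $\eta\mathbf 1$, and track each part within $\eta/4$ by Lemma 3. The mean excess is $O(\delta^2/\eta^2)+o(\delta^2)$.

If $\tau=\infty$, this excess is $o(\epsilon)$. Some realization of a nearly optimal stationary orbit has average $\|q\|_1$ at most $\theta+\eta$ over the horizon, and hence bounded level. Letting $\eta\to0$ slowly proves this case.

If $\tau<\infty$, taking $q=q^*$ and $\eta$ large gives a *reserve policy* with cost gap at most $\epsilon/2$ and backlog $O(L)$. It remains to match a given profile $\mu$ with finite value $b$.

*Step 3: an almost invariant law.* Fix a small $\eta$. Let $G$ have a smooth density $\varphi$ supported in $[\eta,2\eta]^m$. Let $\chi(X)=\chi_0(\lambda\cdot X/\Lambda)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ below $1$, and equals $0$ above $2$. For orbits $\omega$ of level at most $2\Lambda$, define functions in $L^1(\mathbb R^m)$ by

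$$k_\omega(Y)=\varphi(Y-q(1))-\varphi(Y-q(0)),\qquad g(Y)=\mathbb E_\mu\big[\chi(q(1))\,\mathcal L\varphi(Y-\cdot)\big].$$

Suppose $|f|\le1$ and $\int fk_\omega\ge0$ for all such $\omega$. Put $F(X)=\mathbb Ef(X+G)$. Since $\chi$ is constant along orbits, $\chi F$ is monotone once it is cut off away from the orthant. By (7) and the product rule,

$$\int fg=\mathbb E_\mu[\chi\,\mathcal LF]\le\frac{C_\eta}{\Lambda}\,\mathbb E_\mu\big[(1+|V|)\,\mathbb 1\{\lambda\cdot q\ge\Lambda\}\big]=o(\Lambda^{-3/2}).$$

The last step uses Cauchy–Schwarz, $|V|^2\le C\phi(V)$, and $\mathbb P(\lambda\cdot q\ge\Lambda)=o(1/\Lambda)$.

By the Hahn–Banach theorem, the supremum of $\int fg$ over these $f$ is the $L^1$ distance from $-g$ to the convex cone generated by the $k_\omega$. So there is a finitely supported measure $\mu'\ge0$ on these orbits with

$$\varrho:=\Big\|g+\int k_\omega\,d\mu'\Big\|_{L^1}=o(\Lambda^{-3/2})\quad\text{as }\Lambda\to\infty. \tag{16}$$

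Draw $(\omega,V)$ from the normalization of $\chi\mu+h\mu'$, and draw $G$ independently. Set $V=0$ on the $\mu'$ part and whenever $|V|>\delta^{-1/4}$. Put $Y=q(0)+G$. For one frame, implement the slot averages of $z(u)$, multiplied by $1+\delta V_{[r]}/y_r$ on busy resources and replaced by $\delta V$ on idle ones. Call this a *regular frame*, and let $Y'=Y+\delta\sum_t(R^t-Ax(t))$.

Given the draw, $Y'-q(1)-G$ has mean $-hAV$, covariance $h\int_0^1\Sigma(z(u))du+o(h)$, and third absolute moment $O(h^{3/2})$. Stationarity gives $\mathbb E_\mu[\chi k_\omega]=0$. Expand translates of $\varphi$ to second order in $L^1$ and use dominated convergence. Up to normalization, the density of $Y'$ minus that of $Y$ is

$$h\Big(g+\int k_\omega\,d\mu'\Big)+o(h).$$

For large $\Lambda$, the two laws are thus within $h(\varrho+o(1))$ in total variation.

*Step 4: the policy.* After a regular frame, use a maximal coupling to draw $Y''$ from $Y'$, so that $Y''$ has the law of $Y$ and $\mathbb P(Y''\ne Y')\le h(\varrho+o(1))$. Draw the next $(\omega,V,G)$ from its conditional law given $Y=Y''$. Every regular frame then has the same law.

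If $Y''\ne Y'$, insert a steering phase from the current $\delta\tilde Q$ to $Y''$. Use Lemma 4 shifted up by $\eta\mathbf 1/2$, and track it within $\eta/4$. One such phase also precedes the first regular frame. Thus $\|\delta\tilde Q-Y\|_\infty\le\eta/4$ at the start of each regular frame.

Declare failure if the scaled motion within a regular frame departs from that of its orbit by $\eta/8$. This has exponentially small probability. Since $G\ge\eta\mathbf 1$, the shifted Lemma 4 always applies, and $\delta\tilde Q\ge\eta\mathbf 1/8$ until failure.

*Step 5: accounting.* There are at most $\lceil H/T\rceil$ regular frames. Each has expected excess at most $h(1+O(1/\Lambda)+o(1))$, and expected backlog per slot at most $(b+O(\eta+1/\Lambda)+o(1))/\delta$.

A steering phase has total expected excess at most $C_\eta\Lambda^{3/2}$ and total backlog $O(\Lambda^{3/2}\delta^{-3})$. Steering therefore adds at most $C_\eta\Lambda^{3/2}(\varrho+o(1))$ to the mean excess in units of $\delta^2$, and to the mean backlog in units of $1/\delta$. By (16), this is below $\eta$ for large fixed $\Lambda$ and small $\delta$.

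The cost gap is now $(1+O(\eta))\epsilon$, and the backlog is $(b+O(\eta))/\delta$. Running the reserve policy instead with probability $O(\eta)$ lowers the gap to $(1-\eta)\epsilon$ and adds $O(\eta)/\delta$ to the backlog. Since $\epsilon\ge L^{-2}$, letting $\eta\to0$ and $b\to\kappa(\tau)$ slowly proves the lemma. ∎

### C. Completion of the proof of Theorem 2

It suffices to treat sequences with $T\sqrt\epsilon\to\tau\in[0,\infty]$. For $\tau>0$, Lemmas 1 and 2 give matching values.

For $\tau=0$, fix $\tau'>0$ and put $T'=\lceil\tau'/\sqrt\epsilon\rceil$. Applying Algorithm 1 to the policy of Lemma 2 for $T'$ gives backlog at most $(\kappa(\tau')+o(1))/\sqrt\epsilon$. Its cost margin and terminal moment keep their orders. Conversely, $B_T\ge B_1\ge B_{T'}-\nu T'$. So $\sqrt\epsilon B_T\ge\kappa(\tau')-\nu\tau'-o(1)$, and the bounds match as $\tau'\to0$.

We now show that Algorithm 2 does as well as these finite-horizon policies. Such a policy becomes a mixture of programs if we round its rates down and replace each observed state by a fresh sample from the true law conditioned on the same grid cell.

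Call cycle $n$ *good* if its empirical law is within $L^{-30}$ of the true rounded law in total variation. This has probability tending to one as $n\to\infty$. In a good cycle, rounding and estimation change mean costs by $O(L^{-21})$, and change mean backlogs and terminal second moments by $o(1)$. Also $|\hat\Phi^*-\Phi^*|=O(L^{-30})$: each $\Gamma_r$ and $\bar R$ moves by this order, and mixing with the flow of (A1) restores feasibility.

The converted policy is therefore feasible in step 2 of the algorithm. The selected mixture has true cost at most $\Phi^*+\epsilon-L^{-3}/2$ and terminal second moment $O(L^4)$. Its backlog exceeds that of the converted policy by at most $o(1)$.

In step 3, by (A1), the drift of $\|Q\|_2^2$ over a frame is at most

$$CT^2-2\zeta T\|Q\|_1\le-\zeta T\|Q\|_1.$$

Hence, in a good cycle, the expected duration, cost and accumulated backlog of this step are $O(L^4)=o(HL^{-3})$. In any cycle, they are bounded independently of $n$. At most $t/H+1$ cycles start before time $t$, and in expectation $o(t)$ of them are not good. Summing over these cycles gives the claimed cost and backlog.

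The backlog is $O(L)$, so Lemma 1 shows that $\kappa$ is finite. We have obtained a limit along every sequence with $T\sqrt\epsilon\to\tau$. A diagonal argument therefore gives continuity of $\kappa$, its limits at $0$ and $\infty$, and the uniformity in (9). The inequalities in (10) follow from Theorem 1 and from dropping (7).

If $\theta=0$, compactness gives an orbit with $q\equiv0$. Its mean flow over one frame is optimal and compatible with one placement. Conversely, such a flow generates the orbit $q\equiv0$. ∎

### D. Proof of Theorem 3

*(a)* We may assume $\sigma>0$. Take a profile of finite value. Let $\ell$ be the least level of an orbit, and put $Z=\lambda\cdot q-\ell\ge0$ and $U=-\sum_rw_rV_{[r]}$. By Cauchy–Schwarz, $\mathbb EU^2\le S$. Functions of the level are monotone with either sign, so (7) gives

$$\mathbb E\big[\tfrac12\sigma^2g'(Z)+Ug(Z)\big]=0\quad\text{for } g\in C_c^\infty(\mathbb R).$$

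By dominated convergence, this extends to $g=-\psi'/\psi$ with $\psi(Z)=\mathrm{Ai}(kZ-a)$, where $k>0$ and $a<a_*$. Indeed, $g=O(\sqrt{1+Z})$ and $g'=g^2-k^2(kZ-a)$. Completing the square gives

$$S\ge\sigma^4k^2(a-k\,\mathbb EZ).$$

Optimizing $k$ and letting $a\uparrow a_*$ yields $\mathbb EZ\ge c_A\sigma^2/\sqrt S$. Hence

$$\|\lambda\|_\infty\,\kappa(\tau)\ge\ell+c_A\sigma^2/\sqrt S. \tag{17}$$

*(b)* Conditions (A1) and (A2) hold, and $\lambda=w\mathbf 1$. Measure backlog in units of $\tau y$. Each frame adds $\pi=\bar R/y$ to $q$ and subtracts $1$ from one coordinate. The total $M=\|q\|_1$ is conserved.

If $M\ge K-1$, some coordinate of $q+\pi$ is at least $1$. The motion can then continue forever, and compactness gives an orbit. If $M<K-1$, Kronecker's theorem makes the fractional parts of $q(n)$ approach $(M+1)\mathbf 1/K$ along a subsequence. Their sum would exceed $M$, which is impossible. So the least total is $(K-1)y\tau$ in the original units, and (17) gives the lower bound in (11).

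For the upper bound, take an ergodic stationary orbit with the least total. Modulo one, its first $K-1$ coordinates have a law invariant under an ergodic rotation, so they are uniform. Thus $q(1)$ has an absolutely continuous law on the simplex.

Let $F$ be monotone and $o\ge0$. As in Step 4 of Appendix A, $F(q(1)+o)$ is shift invariant, and hence almost surely constant. The gradient of a smooth function vanishes almost everywhere on a level set. Applying this within the simplex, for a countable dense set of $o$, shows that $F(q(1)+o)=f(\|o\|_1)$ for a deterministic $f$.

Let $\sigma_1^2=\mathrm{Var}(\sum_kR_k-x^*)$. If $\sigma_1=0$, take $V=0$. Otherwise add $Z\mathbf 1/K$ to the orbit, where $Z\ge0$ is independent and has density $\psi^2$, with $\psi(Z)\propto\mathrm{Ai}(kZ-a_*)$. Give $V$ the load $-\sigma_1^2\psi'(Z)/\psi(Z)$. Then

$$\mathbb E\,\mathcal LF=\tfrac12\sigma_1^2\int_0^\infty(f'\psi^2)'=0.$$

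The Airy equation gives $\mathbb EZ=2a_*/(3k)$ and $\int\psi'^2=k^2a_*/3$. Choose $k$ so that $\mathbb E\phi(V)=\sigma_1^4\int\psi'^2/\mathbb E[1/\alpha]=1$. Then $\mathbb EZ=c_A\sigma_1^2/\sqrt{\mathbb E[1/\alpha]}$, and Theorem 2 gives (11).

For equal rates, round robin from $(0,1,\dots,K-1)/K$ is an orbit with total $(K-1)/2$ in units of $\tau y$.

*(c)* Take a single one-function type. VM 1 has price $1$, capacity $2$, and arrivals $0$ or $2$ with equal probability. VM 2 has price $4$, capacity $3$, and constant arrivals $2$. Both links have price $1$ and capacity $1$. Write $p_1,p_2$ for the processing rates, $u$ for the rate from VM 2 to VM 1, and $v$ for the reverse rate. The flow $(p_1,p_2,u,v)=(2,3,\frac12,0)$ verifies (A1). The identity

$$\begin{aligned}\Phi^t-9={}&(2-p_1)(3-p_1)+(1-u)(2-u)+v(v+3)+4(p_2-1)^2\\&+5(p_1+v-u-1)+8(p_2+u-v-2)\end{aligned}$$

shows that $\Phi^*=9$, attained at $(2,1,1,0)$.

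Take a policy with gap at most $\epsilon$ and $\bar Q<\infty$, and scale down its rates as in Appendix A. The last two terms average to zero. So the increment of $Q_1$ is an independent fair sign plus the term $(2-p_1)-(1-u)-v$, whose average absolute value is at most $\epsilon$.

Let $\ell=2\bar Q+1$. Let $f$ be convex and $1$-Lipschitz, with $f''=1/\ell$ on $[-1,\ell]$. By Markov's inequality, $Q_1\le\ell-1$ at least half the time. The average drift of $f(Q_1)$ is thus at least $1/(4\ell)-\epsilon$. Since $\bar Q<\infty$, this drift tends to zero along a subsequence of horizons. Hence $\ell\ge1/(4\epsilon)$. ∎

## References

[1] X. Chen, W. Ni, T. Chen, I. B. Collings, X. Wang, R. P. Liu, and G. B. Giannakis, "Multi-timescale online optimization of network function virtualization for service chaining," arXiv:1804.07051, 2018.

[2] T. Chen, Q. Ling, and G. B. Giannakis, "Learn-and-adapt stochastic dual gradients for network resource allocation," arXiv:1703.01673, 2017.

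[3] C.-H. Wang, J. Llorca, A. M. Tulino, and T. Javidi, "Dynamic cloud network control under reconfiguration delay and cost," arXiv:1802.06581, 2018.

[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[7] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[8] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, vol. 66, 2018.

[9] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

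[10] E. G. Coffman, A. A. Puhalskii, and M. I. Reiman, "Polling systems with zero switchover times: A heavy-traffic averaging principle," *Ann. Appl. Probab.*, vol. 5, 1995.

[11] M. I. Reiman and L. M. Wein, "Dynamic scheduling of a two-class queue with setups," *Oper. Res.*, vol. 46, 1998.

[12] R. H. Stockbridge, "Time-average control of martingale problems: A linear programming formulation," *Ann. Probab.*, vol. 18, 1990.

[13] V. S. Borkar and V. Gaitsgory, "Averaging of singularly perturbed controlled stochastic differential equations," *Appl. Math. Optim.*, vol. 56, 2007.

[14] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[15] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.
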